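\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newcommand{\algname}{Polar-AMSGrad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\St}{\mathrm{St}(n,r)}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tp}{^{\top}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator{\Proj}{P}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
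\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}

\title{\algname: Zero Regret without Alignment\\ for Linear Factorization Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear factorization block $W=BA$ can be trained with one factor constrained to the Stiefel manifold. For Stiefel-AdamW, an optimizer of this kind, Zangrando, Sutti and Tudisco state an $O(\sqrt T)$ regret bound for convex losses. They assume geometrically decaying momentum and alignment of every step with the unknown minimizer. We show that this bound is false as stated, and we prove regret bounds that need neither assumption. Our method, \algname, projects the gradient before preconditioning it and takes the Stiefel factor to be the polar factor of a latent matrix. For all constant momentum parameters its regret is at most $C\sqrt T+\Delta_T$, where $\Delta_T$ is computed during the run from the normal components of the gradients. A randomized safeguard lowers the expected regret to $O(\sqrt T+\min\{\Delta_T,T^{(d+2)/(d+4)}\})$ on every connected Stiefel manifold of dimension $d\ge3$. Convexity and boundedness therefore suffice for zero regret. The exponent is the best one valid for all sizes $m\times r$ of the Euclidean factor: every method that observes only gradients has worst-case expected regret $\Omega(T^{(d+2)/(d+4)-2/(mr)})$.
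\end{abstract}

\section{Introduction}

Low-rank adapters \cite{lora}, compressed layers and query-key products all contain a \emph{linear factorization block} $W=BA$, with $B\in\R^{m\times r}$ and $A\in\R^{r\times n}$. The product does not determine the factors, and one factor can diverge while $W$ stays fixed. Requiring $X=A\tp$ to lie on the Stiefel manifold $\St=\{X\in\R^{n\times r}:X\tp X=I_r\}$ prevents this. Zangrando, Sutti and Tudisco \cite{zst} combine the constraint with AdamW \cite{adamw}. Their optimizer, Stiefel-AdamW, forms the usual coordinate-wise direction, projects it onto the tangent space, and retracts.

Their main theorem \cite[Theorem 4.2]{zst} concerns losses that are strictly convex in the ambient variables $(B,X)$. It asserts the regret bound
\begin{equation}\label{eq:source}
R(T)\le C_1+C_2\sqrt T+C_3\sqrt{1+\log T}+C_4\log T+C_5T^{-1/2},
\end{equation}
and hence zero regret, meaning $R(T)/T\to0$. Two of its hypotheses are restrictive. The momentum must decay geometrically, although in practice it is constant. Moreover, each tangent step $\xi_t$ must satisfy $\ip{\xi_t}{X^*-X_t}\ge0$, which cannot be checked without knowing the minimizer $X^*$.

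We ask what can be guaranteed without these hypotheses. The iteration has to change, because Stiefel-AdamW can have linear regret even when they hold. There are two separate reasons. A diagonal preconditioner turns the normal part of a gradient into a tangential force, so the iteration can stall at a non-stationary point. In addition, a convex function restricted to $\St$ can have many local minima. We remove the first obstruction at no extra order of cost, and we determine the price of the second.

\medskip
\textbf{Contributions.} Let $d=nr-r(r+1)/2$ be the dimension of $\St$.
\begin{enumerate}
\item We introduce \algname, a coordinate-wise adaptive method with regret at most $C\sqrt T+\Delta_T$ for all constant $\beta_1,\beta_2\in[0,1)$ (Theorem~\ref{thm:main}(i)). The \emph{normal defect} $\Delta_T$ does not involve $X^*$ and can be monitored during the run.
\item With a safeguard that is activated only when $\Delta_T$ becomes large, we obtain zero expected regret for all $r<n$, without alignment, momentum decay or strict convexity. For $d\ge3$ the worst-case rate is $T^{(d+2)/(d+4)}$, with no logarithmic factor (Theorem~\ref{thm:main}(ii)).
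\item We prove that no gradient-based method has a smaller exponent for all $m$ (Theorem~\ref{thm:lower}). In particular, an unconditional $O(\sqrt T)$ bound is impossible.
\item We give counterexamples to \eqref{eq:source} under all its hypotheses. We also give a corrected alignment condition under which the original iteration has regret $O(\sqrt T)$ with constant momentum (Propositions~\ref{prop:counter} and~\ref{prop:repair}).
\end{enumerate}

\section{Related Work}

\textbf{Adaptive Methods and their Riemannian Extensions.}
The analysis in \cite{zst} follows that of AMSGrad \cite{reddi}. On convex domains, Alacaoglu et al.\ \cite{alacaoglu} removed the momentum decay, and our Lemma~\ref{lem:scalar} is a version of their argument. The regret bounds on manifolds in \cite{becigneul,wangshi} assume geodesic convexity. They must be applied on a subset of $\St$, since a geodesically convex function on a compact connected manifold is constant. Sakai and Iiduka \cite{sakai} precondition the projected gradient, as we do, and prove stationarity rates without first momentum. Stationarity rates for retraction-free LoRA training appear in \cite{zhang}.

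\medskip
\textbf{Online Learning on Nonconvex Sets.}
If the whole loss function is revealed, exponential weights give regret $O(\sqrt{T\log T})$ \cite{krichene}. In that model, Gogate et al.\ \cite{gogate} treat weighted low-rank approximation by discretizing the Grassmannian, and one of their algorithms runs a convex learner in each cell. With noisy function values, Liu, Wang and Singh \cite{liu} combine local learners to obtain the exponent $(d+2)/(d+4)$, up to logarithms, for a fixed function of H\"older smoothness two in $d$ variables. Our losses are adversarial, have no smoothness bound, and depend on $d+mr$ variables. Their values are never observed.

\medskip
\textbf{Relation to Prior Work.}
Parametrizing a manifold by a latent Euclidean variable is a known technique \cite{lezcano}. The orthogonality argument behind Theorem~\ref{thm:main}(i) is in the spirit of the reductions in \cite{abh,cutkosky}. The safeguard uses multiscale loss estimates \cite{chaining}, Tsallis regularization \cite{audibert,alt}, and a master algorithm over importance-weighted learners \cite{corral,foster}. The lower bound follows the change-of-measure scheme of \cite{auer}. We add two constructions. The first compares cells by integrating gradients along curves between barycenters of the current distribution, which Jensen's inequality makes cheap. The second uses the curvature of $\St$ to hide many local minima in a nearly flat function of $B$. We know of no earlier valid global regret bound for convex losses on this domain with gradient feedback alone.

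\section{The Proposed Method: \algname}

\subsection{Problem Setup}

We write $\|\cdot\|$, $\|\cdot\|_{\max}$ and $\|\cdot\|_*$ for the Frobenius, entrywise maximum and nuclear norms. Put
\[
\cB=\{B\in\R^{m\times r}:\|B\|_{\max}\le D_\infty\},\qquad \cK=\cB\times\St .
\]
In round $t$ a \emph{gradient method} chooses $z_t=(B_t,X_t)\in\cK$, possibly at random, and observes only $\nabla\cL_t(z_t)=(G_t^B,G_t^X)$. Its regret is
\[
R(T)=\sum_{t=1}^T\cL_t(z_t)-\min_{z\in\cK}\sum_{t=1}^T\cL_t(z).
\]
We denote a minimizer by $z^*=(B^*,X^*)$. Given a bound $G_\infty$ on the gradient entries, let
\[
\bar G=G_\infty\sqrt{(m+n)r},\qquad \bar D=\sqrt{mrD_\infty^2+r}.
\]
These bound the norms of the gradients and of the points of $\conv\cK$.

The tangent projection at $X$ is $\Proj_X(G)=G-X\sym(X\tp G)$, where $\sym(M)=(M+M\tp)/2$. Every $Y\in\R^{n\times r}$ can be written as $Y=XS$ with $X\in\St$ and $S$ symmetric positive semidefinite. We set $\pol(Y)=X$, with any fixed choice when $Y$ is rank deficient, and $\pol(B,Y)=(B,\pol(Y))$.

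\subsection{Description of the Algorithm}

Algorithm~\ref{alg:polar} keeps a latent matrix $Y_t$ in the box $\cY=[-1,1]^{n\times r}$, which contains $\St$. It starts from $B_1\in\cB$, $Y_1\in\St$ and $M_0=V_0=0$. The operations in the last three lines are entrywise.

\begin{algorithm}[ht]
\caption{Single iteration of \algname.}\label{alg:polar}
\begin{algorithmic}[1]
\Require $B_t$, $Y_t$, $M_{t-1}$, $V_{t-1}$, $\eta_t$, $\beta_1$, $\beta_2$, $\varepsilon$
\State $X_t\gets\pol(Y_t)$; play $(B_t,X_t)$ and observe $(G_t^B,G_t^X)$
\State $\Lambda_t\gets\sym(X_t\tp G_t^X)$ \Comment{Normal coefficient}
\State $\widehat G_t\gets(G_t^B,\ G_t^X-X_t\Lambda_t)$ \Comment{Project before preconditioning}
\State $M_t\gets\beta_1M_{t-1}+(1-\beta_1)\widehat G_t$
\State $V_t\gets\max\{V_{t-1},\ \beta_2V_{t-1}+(1-\beta_2)\widehat G_t^{\circ2}\}$
\State $(B_{t+1},Y_{t+1})\gets\clip_{\cB\times\cY}\bigl((B_t,Y_t)-\eta_tM_t/\sqrt{V_t+\varepsilon}\bigr)$
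\end{algorithmic}
\end{algorithm}

The \emph{normal defect} of the run is
\begin{equation}\label{eq:defect}
\Delta_T=\max_{0\le t\le T}\delta_t,\qquad
\delta_t=\sum_{s=1}^t\Tr\Lambda_s+\Bigl\|\sum_{s=1}^tX_s\Lambda_s\Bigr\|_*,\qquad\delta_0=0 .
\end{equation}
Computing $X_t$ and $\delta_t$ takes two thin singular value decompositions and two extra $n\times r$ arrays. The geometric cost per step is thus $O(nr^2)$, as for Stiefel-AdamW.

\subsection{The Safeguard}\label{sec:safeguard}

Let $r<n$, fix a horizon $T$, and put
\[
d_+=\max\{d,3\},\qquad \alpha=\frac{d_++2}{d_++4}.
\]
We have $d_+=d$ except for the circle and the two-sphere. \emph{Safeguarded \algname} runs Algorithm~\ref{alg:polar} up to the first round $\tau$ with $\delta_\tau>T^\alpha$, if there is one. It then switches to the tree phase, Algorithm~\ref{alg:tree}, whose rounds we number from $1$.

\emph{The tree.} Let $K=\lfloor(\log_2T)/(d_++4)\rfloor$, $\rho=2^{-K-2}$ and $s_k=2^k\rho$, so that $s_K=1/4$. For $0\le k\le K$, the nodes $v$ of level $k$ index the points $x_v$ of a maximal $s_k$-separated subset of $\St$. The parent $v^+$ of a node of level $k<K$ is a nearest node of level $k+1$. The nodes of level $K$ have a common parent $o$, the root. Nodes of level $0$ are called leaves, and $i\preceq v$ means that the leaf $i$ equals $v$ or descends from it. Nodes with no such leaf are discarded. Each leaf has a convex cell
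\[
\cC_i=\cB\times\conv\{X\in\St:\|X-x_i\|\le\rho\},
\]
and these cells cover $\cK$.

\emph{The curves.} Fix $\zeta_o\in\cK$. Given positive probabilities $p_i$ and points $y_i\in\cC_i$, define for $v\ne o$
\[
P_v=\sum_{i\preceq v}p_i,\qquad
\bar\zeta_v=\frac1{P_v}\sum_{i\preceq v}p_i\pol(y_i),\qquad
\zeta_v=\pol(\bar\zeta_v).
\]
In particular, $\zeta_i=\pol(y_i)$ for a leaf. We join $\zeta_{v^+}$ to $\zeta_v$ by a curve $c_v\colon[0,1]\to\cK$. Below level $K$ it is
\[
c_v(u)=\pol\bigl((1-u)\bar\zeta_{v^+}+u\bar\zeta_v\bigr).
\]
At level $K$, its first half is a fixed shortest curve in $\cK$ from $\zeta_o$ to $(0,x_v)$, run at constant speed. Its second half is the image under $\pol$ of the segment from $(0,x_v)$ to $\bar\zeta_v$. Appendix~\ref{app:geometry} shows that these curves are piecewise $C^1$ with $\|c_v'\|\le c_0\bar D$, where $c_0\ge2$ depends only on $n$ and $r$.

\emph{The parameters.} With $H=\rho^{-d_+}$, set
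\[
a=c_0\bar G\bar D,\quad
\kappa=\frac{\bar D}{\bar G\sqrt{HT}},\quad
\theta=\frac{H^{-3/10}}{a\sqrt T},\quad
\gamma_k=\frac2{5^{k+1}},\quad
\gamma_*=1-\sum_{k=0}^K\gamma_k\ge\frac12 .
\]

\begin{algorithm}[ht]
\caption{Single iteration of the tree phase.}\label{alg:tree}
\begin{algorithmic}[1]
\Require Affine functions $\ell_{s,i}$ for all rounds $s<t$ and leaves $i$
\State $J_{t,i}\gets\min_{y\in\cC_i}\bigl\{\|y\|^2/(2\kappa)+\sum_{s<t}\ell_{s,i}(y)\bigr\}$, with minimizer $y_{t,i}$
\State $p_t\gets$ the probability vector minimizing $\ip{p}{J_t}-\frac{25}{4\theta}\sum_ip_i^{4/5}$
\State Form $P_v$, $\zeta_v$ and $c_v$ from $p_t$ and $(y_{t,i})_i$
\State Draw independently $I\sim p_t$, $u\sim\mathrm{Unif}[0,1]$, and $k\in\{*,0,\dots,K\}$ with probability $\gamma_k$
\If{$k=*$}
\State Play $\zeta_I$ and observe the gradient $g$
\State $\ell_{t,i}(y)\gets\mathbf 1\{i=I\}\,\bigl(a+\ip g{y-\zeta_i}\bigr)/(\gamma_*p_{t,i})$
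\Else
\State Let $v$ be the node of level $k$ with $I\preceq v$; play $c_v(u)$ and observe the gradient $g$
\State $\ell_{t,i}(y)\gets\mathbf 1\{i\preceq v\}\,\bigl(a+\ip g{c_v'(u)}\bigr)/(\gamma_kP_v)$
\EndIf
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

\subsection{Regret Analysis}

\begin{assumptions}[Setting of regret analysis]\label{ass}\hfill
\begin{enumerate}
\item[(A1)] The losses $\cL_t$ are fixed in advance, and are convex and differentiable on $\R^{m\times r}\times\R^{n\times r}$.
\item[(A2)] $\|\nabla\cL_t(z)\|_{\max}\le G_\infty$ for all $t$ and all $z\in\cK$.
\end{enumerate}
\end{assumptions}

For comparison, \cite{zst} assumes (H1) strict convexity, (H2) $\beta_{1,t}=\beta_1b^t$ with $0<b<1$ and $\beta_1<\sqrt{\beta_2}$, (H3) bounded iterates $B_t$, (H4) bounded gradients at the iterates, (H5) the maximum rule for $V_t$, and (H6) alignment. We drop (H2), (H6) and strictness. Hypotheses (H3) and (H5) are enforced by the algorithm, and $D_\infty$ should be chosen so that $\cB$ contains the comparator of interest. Assumption (A2) is (H4) imposed on all of $\cK$, where the randomized iterates may lie. Part (i) below uses it only at the iterates.

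\begin{theorem}[Regret bound]\label{thm:main}
Let Assumptions~\ref{ass} hold. Let $\beta_1,\beta_2\in[0,1)$ and $\eta,\varepsilon>0$ be arbitrary, and let $\eta_t=\eta/\sqrt t$. Let $\Delta_T$ be the normal defect of Algorithm~\ref{alg:polar} on the given losses.
\begin{enumerate}[(i)]
\item For every $T$, \algname{} satisfies
\[
R(T)\le C_1\sqrt T+\Delta_T .
\]
\item If $r<n$, then safeguarded \algname{} with horizon $T$ satisfies, for every $T'\le T$,
\[
\E R(T')\le C_1\sqrt T+C_2\min\{\Delta_T,\,T^\alpha\}.
\]
Restarted with horizons $1,2,4,\dots$, it satisfies $\E R(T)\le O(T^\alpha)$ for all $T$. In particular, $\limsup_{T\to\infty}\E R(T)/T\le0$.
\end{enumerate}
Here $C_2=1+c\,\bar G\bar D$ with $c=c(n,r)$, and $C_1=mr\,\Phi(2D_\infty,G_\infty)+nr\,\Phi(2,\sqrt{nr}\,G_\infty)$, where
\begin{equation}\label{eq:Phi}
\Phi(D,G)=\frac{D^2\sqrt{G^2+\varepsilon}}{2\eta}+\frac{(1+\beta_1)\,\eta G}{(1-\beta_1)\sqrt{1-\beta_2}}+\frac{\beta_1DG}{1-\beta_1}.
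\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By Lemma~\ref{lem:split}, $\Delta_T\le2\sum_{t\le T}\Tr(\Lambda_t)_+$, where $(\cdot)_+$ is the positive semidefinite part. Hence $R(T)\le C_1\sqrt T$ whenever all $\Lambda_t\preceq0$. This is the case when the normal part of $-G_t^X$ is an outward normal of $\conv\St$.

The sign condition can sometimes be verified in advance, because the proof of (i) allows $\cY$ to be any smaller box containing $Y_1$ and $X^*$. For example, let $r=1$ and suppose that $\nabla_X\cL_t\le0$ entrywise on $\conv\cK$. Then $X^*$ can be taken nonnegative. With $\cY=[0,1]^n$, $Y_1\ge0$ and $\pol(0)=e_1$, we have $X_t\ge0$ and so $\Delta_T=0$ for every such loss sequence.

\subsection{Optimality of the Bounds}

The term $\Delta_T$ in (i) cannot be multiplied by a constant smaller than one. On the loss $G_\infty\ip{X_1}{X}$, Algorithm~\ref{alg:polar} does not move, and $R(T)=\Delta_T=2rG_\infty T$.

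Randomization is necessary in (ii). For a deterministic method, the losses $\cL_t=G_\infty\ip{X_t}{X}$ can be computed in advance. The method pays $rG_\infty$ per round, while the best total loss is at most zero by the symmetry $X\mapsto-X$.

The condition $r<n$ is also necessary. For $r=n$, let $\chi$ be smooth, compactly supported, and equal to $\operatorname{sign}\det X$ near $\mathrm O(n)$. For small $\sigma>0$ the two losses $\|X\|^2\pm\sigma\chi(X)$ are convex and have the same gradients on $\mathrm O(n)$. The expected regrets of any gradient method on them add up to $2\sigma T$.

The next result, proved in Appendix~\ref{app:lower}, concerns the exponent.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $r<n$. There is $c>0$, depending only on $n,r,D_\infty,G_\infty$, with the following property. For all $m$ and $T$ and every gradient method, there are $C^2$ strongly convex losses satisfying Assumptions~\ref{ass} for which
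\[
\E R(T)\ge c\,T^{\frac{d+2}{d+4}-\frac2{mr}} .
\]
\end{theorem}

For $d\ge3$, therefore, $(d+2)/(d+4)$ is exactly the smallest regret exponent that holds for all $m$. If moreover $mr\ge\log T$, then $T^{-2/(mr)}\ge e^{-2}$, and the upper and lower bounds differ by a factor $O(m)$ that does not depend on $T$. For every $r<n$, a worst-case bound of the form \eqref{eq:source} is impossible under Assumptions~\ref{ass} once $mr>20$.

\subsection{Regret of the Original Iteration}

Stiefel-AdamW forms its moments from the unprojected gradients. Without weight decay and with the maximum rule (H5), it updates $B$ as in Algorithm~\ref{alg:polar} but without clipping, and it sets
\[
D_t=M_t^X\big/\sqrt{V_t^X+\varepsilon},\qquad \xi_t=-\eta_t\Proj_{X_t}(D_t),\qquad X_{t+1}=\Retr_{X_t}(\xi_t).
\]
We take $\eta_t=\eta/\sqrt t$ and zero initial moments.

\begin{proposition}[Linear regret under (H1)--(H6)]\label{prop:counter}
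Fix $\varepsilon>0$ and momentum parameters satisfying (H2). In both cases below, Stiefel-AdamW satisfies (H1)--(H6) and $R(T)\ge cT$ for some $c>0$ and all $T$.
\begin{enumerate}[(i)]
\item The dimensions, $\eta$ and the retraction are arbitrary, $\cL_t=\frac12\|B\|^2+\frac12\|X-U\|^2$ with $U=(I_r\ \,0)\tp$, and $(B_1,X_1)=(0,-U)$.
\item $(m,n,r)=(1,2,1)$, the retraction is polar, QR or Cayley, and $\eta$ is small enough. The starting point is $B_1=0$ and any $X_1$ with polar angle in $[0,\pi/8]$. The losses are suitable small perturbations of one linear function, and $X_t\tp G_t^X<0$ for all $t$.
\end{enumerate}
\end{proposition}

Case (i) already contradicts \eqref{eq:source}. It starts at a stationary point, where Algorithm~\ref{alg:polar} also needs its safeguard. Case (ii) isolates the effect of the preconditioner: the defect \eqref{eq:defect} of the run is zero, and yet the regret is linear. Its losses belong to the example following Theorem~\ref{thm:main}, so \algname{} with $\cY=[0,1]^2$ has regret $O(\sqrt T)$ on them. One step that fails in \cite[Appendix B]{zst} is the identity written there as $\Gamma_t^{-1}D_t=M_t^A$. Its left side is a tangent vector, whereas the ambient momentum in general is not.

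The rate \eqref{eq:source} does hold if the alignment is made quantitative.

\begin{proposition}[Corrected alignment]\label{prop:repair}
Run Stiefel-AdamW with a smooth retraction and any constant $\beta_1,\beta_2\in[0,1)$. Assume (A1) and (H3)--(H5). Suppose that, for some $\omega>0$,
\begin{equation}\label{eq:align}
\ip{\xi_t}{X^*-X_t}\ge\omega\,\eta_t\ip{M_t^X}{X_t-X^*}\qquad\text{for all }t\le T.
\end{equation}
Then $R(T)\le C(1+1/\omega)\sqrt T$, with $C$ independent of $T$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:original}.

\section{Conclusions, Limitations, and Future Work}

For convex losses on a factorization block with a Stiefel factor, zero regret requires neither alignment nor decaying momentum. An inexpensive coordinate-wise method has regret $O(\sqrt T)$ up to an observable defect, and the worst-case exponent over all $m$ is $(d+2)/(d+4)$ for $d\ge3$.

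The tree phase is not a practical optimizer. It needs $D_\infty$ and $G_\infty$, and its number of cells grows at least exponentially with $d$. Theorem~\ref{thm:lower} shows that a slow worst-case rate is inherent in the problem. As in \cite{zst}, convexity refers to the pair $(B,X)$ rather than to $W$, and weight decay is not analyzed. We report no experiments. For a fixed $m$ our exponents differ by $2/(mr)$, and closing this gap remains open, as does the optimal exponent for $d\le2$.

\appendix

\section{Geometry of the Stiefel Manifold}\label{app:geometry}

In Appendices~\ref{app:geometry}--\ref{app:lower}, $c$ denotes positive constants that depend only on $n$ and $r$. For $r<n$, the set $\St$ is a compact connected submanifold of dimension $d$. Hence its Riemannian diameter is finite. By volume comparison, an $s$-separated subset with $s\le1$ has at most $cs^{-d}$ points, and for every $N$ there is a $cN^{-1/d}$-separated subset with $N$ points.

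\begin{lemma}[Splitting of the gradient]\label{lem:split}
Let $X=\pol(Y)$, $U\in\St$, $G\in\R^{n\times r}$ and $\Lambda=\sym(X\tp G)$. Then
\[
\ip G{X-U}=\ip{G-X\Lambda}{Y-U}+\ip{X\Lambda}{X-U},\qquad \ip{X\Lambda}{X-U}\le2\Tr\Lambda_+ .
\]
Moreover, $\delta_t=\max_{U\in\St}\sum_{s\le t}\ip{X_s\Lambda_s}{X_s-U}$.
\end{lemma}

\begin{proof}
Write $Y=XS$ with $S$ symmetric. Since $X\tp G-\Lambda$ is skew-symmetric,
\[
\ip{G-X\Lambda}{Y-X}=\ip{X\tp G-\Lambda}{S-I}=0,
\]
which gives the identity. Next,
\[
\ip{X\Lambda}{X-U}=\Tr\Lambda-\ip{X\Lambda}U=\tfrac12\ip{\Lambda}{(X-U)\tp(X-U)} .
\]
The inequality follows from $0\preceq(X-U)\tp(X-U)\preceq4I$. The formula for $\delta_t$ follows from $\max_{U\in\St}\ip ZU=\|Z\|_*$.
\end{proof}

\begin{lemma}[Convex hulls of small sets]\label{lem:hull}
If $Y$ lies in the convex hull of a subset of $\St$ of diameter at most $s\le1$, then its singular values lie in $[2^{-1/2},1]$ and $\|\pol(Y)-Y\|\le s^2/2$.
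\end{lemma}

\begin{proof}
For a convex combination $Y=\sum_j\lambda_jU_j$ of points of the subset,
\[
I-Y\tp Y=\tfrac12\sum_{j,l}\lambda_j\lambda_l\,(U_j-U_l)\tp(U_j-U_l).
\]
This matrix is positive semidefinite with trace at most $s^2/2$. Thus the singular values $\sigma_j$ lie in the stated interval, and $\|\pol(Y)-Y\|\le\sum_j(1-\sigma_j)\le\sum_j(1-\sigma_j^2)\le s^2/2$.
\end{proof}

We apply Lemma~\ref{lem:hull} to the tree of Section~\ref{sec:safeguard}. For a leaf it gives
\begin{equation}\label{eq:leaf}
\|\zeta_i-y_i\|\le2\rho^2\le\rho .
\end{equation}
If $i\preceq v$ and $v$ has level $k$, the Stiefel component of $\zeta_i$ is therefore within $2\rho+s_1+\dots+s_k=2s_k$ of $x_v$. These components, together with $x_v$, form a set of diameter at most $4s_k\le1$. So the lemma applies along every segment used to define a curve $c_v$. For $v$ of level $k<K$ it gives
\begin{equation}\label{eq:curve}
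\bigl\|c_v(u)-(1-u)\bar\zeta_{v^+}-u\bar\zeta_v\bigr\|\le\tfrac12(4s_{k+1})^2=32s_k^2 .
\end{equation}
The map $\pol(Y)=Y(Y\tp Y)^{-1/2}$ is smooth near the compact set of matrices with singular values in $[2^{-1/2},1]$, so its derivative is bounded there. The segments have length at most $2\bar D$, and shortest curves in $\cK$ have length at most $2\bar D+c$. Since $\bar D\ge1$, we obtain $\|c_v'\|\le c_0\bar D$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The three auxiliary lemmas used here are stated and proved at the end of this appendix.

\begin{proof}[Proof of (i)]
Fix any $z=(B,U)\in\cK$. By convexity and Lemma~\ref{lem:split},
\[
\cL_t(z_t)-\cL_t(z)\le\ip{\widehat G_t}{(B_t,Y_t)-(B,U)}+\ip{X_t\Lambda_t}{X_t-U}.
\]
The last terms sum to at most $\delta_T$. We apply Lemma~\ref{lem:scalar} to each coordinate of the first term. For the $mr$ coordinates of $B$ we take $(D,G)=(2D_\infty,G_\infty)$. For the $nr$ coordinates of $Y$ we take $(D,G)=(2,\sqrt{nr}\,G_\infty)$, which is valid because $U\in\cY$ and $\|\Proj_{X_t}(G_t^X)\|\le\|G_t^X\|$. Hence
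\begin{equation}\label{eq:phase1}
\sum_{t=1}^T\bigl(\cL_t(z_t)-\cL_t(z)\bigr)\le C_1\sqrt T+\delta_T\qquad\text{for all $T$ and all }z\in\cK .
\end{equation}
Taking $z=z^*$ proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
We first show that the tree phase, tuned for horizon $T$, satisfies
\begin{equation}\label{eq:phase2}
\E\sum_{t=1}^{T'}\bigl(\cL_t(z_t)-\cL_t(z)\bigr)\le c\,a\,T^\alpha\qquad\text{for all $T'\le T$ and all }z\in\cK .
\end{equation}
Fix $z$ and a leaf $j$ with $z\in\cC_j$. Let $\E_t$ denote expectation given the rounds before $t$. Within a round we write $p_i=p_{t,i}$, $y_i=y_{t,i}$ and $\bar\cL_t=\sum_ip_i\cL_t(\zeta_i)$. Convexity and (A2) give
\begin{equation}\label{eq:onesided}
\cL_t(z')-\cL_t(y)\le\bar G\|z'-y\|\qquad\text{for $z'\in\cK$ and arbitrary $y$.}
\end{equation}

\emph{Step 1: the cost of exploration.} Condition on a level $k<K$ being drawn. The node $v$ is then chosen with probability $P_v$. By Jensen's inequality, both $\sum_vP_v\cL_t(\bar\zeta_v)$ and $\sum_vP_v\cL_t(\bar\zeta_{v^+})$ are at most $\bar\cL_t$, where the sums run over level $k$. By convexity, \eqref{eq:curve} and \eqref{eq:onesided}, the expected loss is at most $\bar\cL_t+32\bar Gs_k^2$. For $k=K$, \eqref{eq:onesided} bounds it by $\bar\cL_t+2\bar G\bar D=\bar\cL_t+32\bar G\bar Ds_K^2$. For $k=*$ it equals $\bar\cL_t$. Since $\sum_{k=0}^K\gamma_ks_k^2\le2\rho^2$ and $a\ge2\bar G\bar D$,
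\begin{equation}\label{eq:explore}
\E_t\cL_t(z_t)\le\bar\cL_t+32a\rho^2 .
\end{equation}

\emph{Step 2: the mean of the estimates.} By the choice of $a$, both numerators in Algorithm~\ref{alg:tree} lie in $[0,2a]$ for $y\in\cC_i$. In particular, $\ell_{t,i}\ge0$ on $\cC_i$. A differentiable convex function is $C^1$, so
\[
\int_0^1\ip{\nabla\cL_t(c_v(u))}{c_v'(u)}\,du=\cL_t(\zeta_v)-\cL_t(\zeta_{v^+}).
\]
A node $v$ of level $k$ is used with probability $\gamma_kP_v$, which cancels the denominator of the estimate. The differences above telescope along the path from the root to $i$. Therefore
\[
\E_t\ell_{t,i}(y)=b_t+\cL_t(\zeta_i)+\ip{\nabla\cL_t(\zeta_i)}{y-\zeta_i},\qquad b_t=(K+2)a-\cL_t(\zeta_o),
\]
and $b_t$ does not depend on $i$ or $y$. Convexity gives $\E_t\ell_{t,j}(z)\le b_t+\cL_t(z)$. By \eqref{eq:leaf}, $\E_t\ell_{t,i}(y_i)\ge b_t+\cL_t(\zeta_i)-a\rho^2$. Together with \eqref{eq:explore}, this yields
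\begin{equation}\label{eq:reduce}
\E_t\cL_t(z_t)-\cL_t(z)\le\E_t\Bigl[\sum_ip_i\ell_{t,i}(y_i)-\ell_{t,j}(z)\Bigr]+33a\rho^2 .
\end{equation}

\emph{Step 3: regret on the estimates.} Let $N_k\le c\,2^{-kd_+}H$ be the number of nodes of level $k$. By Lemma~\ref{lem:local}, the increments $h_{t,i}=J_{t+1,i}-J_{t,i}$ satisfy
\[
0\le h_{t,i}\le\ell_{t,i}(y_{t,i})\le h_{t,i}+\tfrac\kappa2\|\nabla\ell_{t,i}\|^2 .
\]
Also $J_{T'+1,j}\le\bar D^2/(2\kappa)+\sum_{t\le T'}\ell_{t,j}(z)$. Lemma~\ref{lem:master} now gives
\begin{multline}\label{eq:estimates}
\sum_{t\le T'}\Bigl[\sum_ip_{t,i}\ell_{t,i}(y_{t,i})-\ell_{t,j}(z)\Bigr]
\le\frac{\bar D^2}{2\kappa}+\frac{25N_0^{1/5}}{4\theta}\\
+\sum_{t\le T'}\sum_i\Bigl[\frac\kappa2p_{t,i}\|\nabla\ell_{t,i}\|^2+\frac\theta2p_{t,i}^{6/5}\ell_{t,i}(y_{t,i})^2\Bigr].
\end{multline}

\emph{Step 4: second moments.} The gradient of $\ell_{t,i}$ vanishes unless $k=*$ and $I=i$. Hence
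\[
\E_t\sum_ip_i\|\nabla\ell_{t,i}\|^2\le N_0\bar G^2/\gamma_*\le c\,H\bar G^2 .
\]
We have $\sum_{i\preceq v}p_i^{6/5}\le P_v^{6/5}$, and the sum of $P_v^{1/5}$ over level $k$ is at most $N_k^{4/5}$. Therefore
\[
\E_t\sum_ip_i^{6/5}\ell_{t,i}(y_i)^2
\le4a^2\Bigl(\frac{N_0^{4/5}}{\gamma_*}+\sum_{k=0}^K\frac{N_k^{4/5}}{\gamma_k}\Bigr)
\le c\,a^2H^{4/5}\sum_{k\ge0}\Bigl(\frac5{2^{4d_+/5}}\Bigr)^k .
\]
The series converges because $d_+\ge3$ and $2^{12}>5^5$. With our $\kappa$ and $\theta$, each of the four terms on the right of \eqref{eq:estimates} has expectation at most $ca\sqrt{HT}$. Summing \eqref{eq:reduce} bounds the left side of \eqref{eq:phase2} by $ca(\sqrt{T\rho^{-d_+}}+T\rho^2)$. Since $\frac14\le\rho\,T^{1/(d_++4)}\le\frac12$, this proves \eqref{eq:phase2}.

\emph{Step 5: the two phases together.} If $\Delta_T\le T^\alpha$, the safeguard is never activated and (i) applies. Otherwise $\tau\le T$. The time $\tau$ is deterministic, because the losses are fixed and Algorithm~\ref{alg:polar} is deterministic. By Lemma~\ref{lem:split},
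\[
\delta_\tau\le\delta_{\tau-1}+2\sqrt r\,\|\Lambda_\tau\|\le T^\alpha+2\bar G\bar D .
\]
Apply \eqref{eq:phase1} to the first $\min\{\tau,T'\}$ rounds and \eqref{eq:phase2} to the remaining ones, with the same comparator. This gives $\E R(T')\le C_1\sqrt T+C_2T^\alpha$. For the restarted method, the regret is at most the sum of the regrets of the epochs. Their bounds form a geometric sum over the horizons $2^l\le T$, which is $O(T^\alpha)$.
\end{proof}

\begin{lemma}[One coordinate of AMSGrad; cf.\ \cite{alacaoglu}]\label{lem:scalar}
Let $|g_t|\le G$, and let $m_t$ and $v_t$ be the moments of $(g_t)$ formed as in Algorithm~\ref{alg:polar}. Let $y_{t+1}$ be the projection of $y_t-\eta_tm_t/\sqrt{v_t+\varepsilon}$ onto a fixed closed interval, possibly $\R$, that contains $y_1$ and $u$. If $|y_t-u|\le D$ for $t\le T$, then $\sum_{t\le T}g_t(y_t-u)\le\Phi(D,G)\sqrt T$.
\end{lemma}

\begin{proof}
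Put $w_t=\sqrt{v_t+\varepsilon}$. The sequence $v_t$ is nondecreasing, and $(1-\beta_2)\max_{s\le t}g_s^2\le v_t\le G^2$. Since $|m_t|\le\max_{s\le t}|g_s|$, we get $|m_t|/w_t\le(1-\beta_2)^{-1/2}$. The projection is nonexpansive, so
\[
m_t(y_t-u)\le\frac{w_t}{2\eta_t}\bigl((y_t-u)^2-(y_{t+1}-u)^2\bigr)+\frac{\eta_tm_t^2}{2w_t}.
\]
As $w_t/\eta_t$ is nondecreasing and $\sum_{t\le T}\eta_t\le2\eta\sqrt T$,
\[
\sum_{t\le T}m_t(y_t-u)\le\Bigl(\frac{D^2\sqrt{G^2+\varepsilon}}{2\eta}+\frac{\eta G}{\sqrt{1-\beta_2}}\Bigr)\sqrt T .
\]
Now $g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$, and summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{t\le T}(g_t-m_t)(y_t-u)=\frac{\beta_1}{1-\beta_1}\Bigl(m_T(y_T-u)+\sum_{t<T}m_t(y_t-y_{t+1})\Bigr).
\end{equation}
The last bracket is at most $GD+2\eta G\sqrt{T/(1-\beta_2)}$. Adding the two bounds gives the constant \eqref{eq:Phi}.
\end{proof}

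\begin{lemma}[Increments of a regularized minimum]\label{lem:local}
Let $F$ be continuous and $\kappa^{-1}$-strongly convex on a compact convex set $\cC$, with minimizer $y_0$. Let $\ell$ be affine and nonnegative on $\cC$, and put $h=\min_\cC(F+\ell)-\min_\cC F$. Then $0\le h\le\ell(y_0)\le h+\frac\kappa2\|\nabla\ell\|^2$.
\end{lemma}

\begin{proof}
The first inequality follows from $\ell\ge0$, and the second from evaluating at $y_0$. For $y\in\cC$,
\[
F(y)+\ell(y)-F(y_0)\ge\ell(y_0)+\ip{\nabla\ell}{y-y_0}+\frac{\|y-y_0\|^2}{2\kappa}\ge\ell(y_0)-\frac\kappa2\|\nabla\ell\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Tsallis regularization; cf.\ \cite{audibert,alt}]\label{lem:master}
Let $J_1$ and $h_t=J_{t+1}-J_t$ be nonnegative vectors in $\R^N$, and define $p_t$ as in Algorithm~\ref{alg:tree}. Then, for every $j$,
\[
\sum_{t\le T'}\ip{p_t}{h_t}\le J_{T'+1,j}+\frac{25N^{1/5}}{4\theta}+\frac\theta2\sum_{t\le T'}\sum_ip_{t,i}^{6/5}h_{t,i}^2 .
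\]
\end{lemma}

\begin{proof}
Let $\psi(x)=-\frac{25}{4\theta}x^{4/5}$, so that $\psi''(x)=x^{-6/5}/\theta$. Let $\Psi_t$ be the minimum of $\ip p{J_t}+\sum_i\psi(p_i)$ over the simplex. The minimizer $p_t$ has positive entries because $\psi'(0+)=-\infty$. Its optimality condition gives
\[
\Psi_{t+1}-\Psi_t=\ip{p_t}{h_t}+\min_p\sum_i\bigl[(p_i-p_{t,i})h_{t,i}+\psi(p_i)-\psi(p_{t,i})-\psi'(p_{t,i})(p_i-p_{t,i})\bigr].
\]
If $p_i\ge p_{t,i}$, the $i$th bracket is nonnegative. Otherwise $\psi''\ge\psi''(p_{t,i})$ between the two points, so the bracket is at least $-\frac\theta2p_{t,i}^{6/5}h_{t,i}^2$. Sum over $t$, and use $\Psi_{T'+1}\le J_{T'+1,j}$ and $\Psi_1\ge-\frac{25}{4\theta}N^{1/5}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
After rescaling $B$ and multiplying the losses by a constant, it suffices to treat $D_\infty=1$ and $G_\infty=6$. Let $N=8\lceil T^{d/(d+4)}\rceil\le8T$. Choose $\rho$-separated points $U_1,\dots,U_N\in\St$, where now $\rho=cN^{-1/d}\le1$. Put $w=\frac12N^{-1/(mr)}$. By volume comparison, the Frobenius unit ball of $\R^{m\times r}$ contains $2w$-separated points $E_1,\dots,E_N$. Set
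\[
\mu=\min\Bigl\{\frac{\rho^2}{32},\ \frac1{16}\sqrt{\frac NT}\Bigr\}\ge c\,T^{-\frac2{d+4}},\qquad
\sigma=\frac{\mu w^2}6\ge c\,T^{-\frac2{d+4}-\frac2{mr}} .
\]

\emph{Step 1: a convex function with $N$ near-minimizers on $\cK$.} For $U\in\St$, let $\phi(U)=E_i$, where $U_i$ is a nearest point to $U$ among $U_1,\dots,U_N$. Define
\[
Q(B,X)=\sup_{U\in\St}\bigl\{\mu\|\phi(U)\|^2-2\mu\ip{\phi(U)}B+\ip UX-r\bigr\}.
\]
This is a supremum of affine functions. It is convex, $2\mu$-Lipschitz in each entry of $B$, and $1$-Lipschitz in each entry of $X$. For $X\in\St$,
\[
\mu\|B\|^2+Q(B,X)=\sup_{U\in\St}\bigl\{\mu\|B-\phi(U)\|^2-\tfrac12\|X-U\|^2\bigr\}.
\]
Taking $U=X$ shows that this quantity is nonnegative. It vanishes at each $(E_i,U_i)$. Indeed, terms with $\phi(U)=E_i$ are nonpositive there. All other terms have $\|U_i-U\|\ge\rho/2$, so they are at most $4\mu-\rho^2/8\le0$.

Convolving $Q$ with a smooth symmetric probability kernel of small support gives a smooth convex $\widetilde Q$ with the same Lipschitz bounds and $Q\le\widetilde Q\le Q+\sigma/2$. Put
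\[
F_0(B,X)=\mu\|B\|^2+\|X\|^2-r+\widetilde Q(B,X).
\]
Then $F_0\ge0$ on $\cK$, and $F_0(E_i,U_i)\le\sigma/2$ for every $i$.

\emph{Step 2: lowering one of them.} The function $\chi(B)=(1-\|B\|^2)_+^3$ is $C^2$, with $\|\nabla\chi\|\le6$ and $\nabla^2\chi\preceq6I$. For $1\le i\le N$ let
\[
F_i(B,X)=F_0(B,X)-\sigma\chi\bigl((B-E_i)/w\bigr).
\]
Since $6\sigma/w^2=\mu$, each $F_i$ is strongly convex. The functions $F_i$ and $F_0$ and their gradients agree outside $\mathcal W_i=\{(B,X):\|B-E_i\|<w\}$, and these sets are disjoint. Inside $\mathcal W_i$ only the gradients in $B$ differ, by at most $6\sigma/w\le\mu$ in norm. Finally,
\begin{equation}\label{eq:gap}
\min_\cK F_i\le-\sigma/2,\qquad F_i\ge0\ \text{ on }\cK\setminus\mathcal W_i .
\end{equation}

\emph{Step 3: noise.} In environment $i\in\{0,\dots,N\}$ the losses are $\cL_t(B,X)=F_i(B,X)+\ip{\nu_t}B$. The entries of the matrices $\nu_t$ are independent, with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. On $\cK$ the gradient entries are at most $\max\{5\mu+1,3\}\le6$ in absolute value, so Assumptions~\ref{ass} hold.

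Recall that the affinity of two densities $f_1,f_2$ is $\mathcal A=\int\sqrt{f_1f_2}$, and that their total variation distance is at most $\sqrt{1-\mathcal A^2}$. The function $\sqrt f$, extended by zero, is Lipschitz, and $\int((\sqrt f)')^2=\pi^2/4$. Hence $f$ and its translate by $h$ have affinity at least $1-\pi^2h^2/8$. Affinities multiply over independent coordinates. So the laws of the gradient observed at a given point in environments $0$ and $i$ have affinity at least $1-2\mu^2$. They coincide if the point is outside $\mathcal W_i$.

\emph{Step 4: change of measure.} Let $\PP_i$ be the joint law of the method's random seed and observations in environment $i$. Let $T_i$ count the rounds with $z_t\in\mathcal W_i$. By disjointness there is $i\ge1$ with $\E_0T_i\le T/N$. For $L=\lfloor4T/N\rfloor\le T/2$, Markov's inequality gives $\PP_0(T_i\le L)\ge3/4$.

Let $\PP'$ be the law obtained by answering the first $L$ queries in $\mathcal W_i$ as in environment $i$, and all other queries as in environment $0$. Then $\PP'(T_i\le L)=\PP_i(T_i\le L)$. Integrating out the observations from the last round to the first and using Step 3, we obtain
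\[
\int(1-2\mu^2)^{-\min\{T_i,L\}}\sqrt{d\PP_0\,d\PP'}\ge1 .
\]
Thus $\PP_0$ and $\PP'$ have affinity at least $(1-2\mu^2)^L$. Their total variation distance is at most $2\mu\sqrt L\le1/4$, and so $\PP_i(T_i\le T/2)\ge1/2$.

The noise $\nu_t$ is centered and independent of $z_t$. Comparing with a minimizer of $F_i$ on $\cK$ and using \eqref{eq:gap}, we get
\[
\E_iR(T)\ge\sum_{t=1}^T\E_i\bigl[F_i(z_t)-\min_\cK F_i\bigr]\ge\frac\sigma2\,\E_i[T-T_i]\ge\frac{\sigma T}8 .
\]
This is an average over $(\nu_t)_{t\le T}$, so the bound also holds for some fixed realization of the losses.
\end{proof}

\section{Proofs of Propositions~\ref{prop:counter} and~\ref{prop:repair}}\label{app:original}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
(i) The gradient at $(0,-U)$ is $(0,-2U)$, and the nonzero entries of $U$ are all equal. As long as the iterate stays at this point, $M_t^B=0$ and $D_t$ is a multiple of $U$, so $\xi_t=0$. By induction it never moves. All hypotheses hold, (H6) with equality, and $R(T)=2rT$.

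(ii) Let $g=(1,2)\tp$. First run Stiefel-AdamW on the linear loss $-\ip gX$, and write $X_t=(\cos\vartheta_t,\sin\vartheta_t)\tp$. Then $B_t=0$, the momentum $M_t^X$ is a negative multiple of $g$, and $V_t^X=(1-\beta_2^t)g^{\circ2}$. Hence $\|D_t\|\le\lambda:=\sqrt{2/(1-\beta_2)}$, and the polar angle $\varphi_t$ of $-D_t$ satisfies
\[
\tan\varphi_t=2\sqrt{\frac{1-\beta_2^t+\varepsilon}{4(1-\beta_2^t)+\varepsilon}} .
\]
So $\varphi_t$ decreases to a limit $\varphi\in(\pi/4,\arctan2)$, and $\varphi_t-\varphi\le C\beta_2^t$ for some $C=C(\varepsilon)$. Note that $\beta_2>0$ by (H2). Take $\eta$ so small that $(1-\beta_2-\eta\lambda)\pi/8\ge\eta\lambda C$.

We claim that $\vartheta_t\ge0$ and $e_t:=\varphi-\vartheta_t\ge\frac\pi8\beta_2^{t-1}$ for all $t$. This holds for $t=1$. If it holds for $t$, then $\xi_t$ points counterclockwise and
\[
\|\xi_t\|=\eta_t\|D_t\|\sin(\varphi_t-\vartheta_t)\le\eta\lambda(e_t+C\beta_2^t).
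\]
The polar and QR retractions rotate $X_t$ by $\arctan\|\xi_t\|$, and the Cayley retraction rotates it by $2\arctan(\|\xi_t\|/2)$. Both angles are at most $\|\xi_t\|$. Thus $\vartheta_{t+1}\ge\vartheta_t$ and
\[
e_{t+1}\ge(1-\eta\lambda)e_t-\eta\lambda C\beta_2^t\ge\tfrac\pi8\beta_2^t,
\]
which proves the claim. In particular, $\vartheta_t\in[0,\varphi)$ for all $t$.

Now define the strictly convex losses
\[
\cL_t(B,X)=-\ip gX+\tfrac\sigma2\bigl(B^2+\|X-X_t\|^2\bigr),\qquad0<\sigma<\tfrac12 .
\]
Their gradients at $(0,X_t)$ equal $(0,-g)$, so they produce the same iterates. Hence (H1)--(H5) hold, and $X_t\tp G_t^X=-\ip g{X_t}<0$. For horizon $T$, the minimizer has $B^*=0$, and $X^*$ is the direction of $g+\frac\sigma T\sum_{t\le T}X_t$. For small $\sigma$ its angle $\vartheta^*$ lies in $(\varphi,\pi/2)$ for every $T$. Therefore $\ip{\xi_t}{X^*-X_t}=\|\xi_t\|\sin(\vartheta^*-\vartheta_t)\ge0$, which is (H6). Comparing with $(0,g/\|g\|)$ gives
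\[
R(T)/T\ge\sqrt5\,\bigl(1-\cos(\arctan2-\varphi)\bigr)-2\sigma,
\]
and the right side is positive for small $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Here $C$ denotes constants independent of $t$, $T$ and $\omega$. As in Lemma~\ref{lem:scalar}, the entries of $D_t$ are at most $(1-\beta_2)^{-1/2}$ in absolute value, so $\|\xi_t\|\le C\eta_t$. Smoothness of the retraction and compactness give $\|X_{t+1}-X_t-\xi_t\|\le C\eta_t^2$. Consequently
\[
2\ip{\xi_t}{X^*-X_t}\le\|X_t-X^*\|^2-\|X_{t+1}-X^*\|^2+C\eta_t^2 .
\]
Divide by $2\eta_t$, sum over $t$, and use $\|X_t-X^*\|^2\le4r$ and \eqref{eq:align}. This gives
\[
\omega\sum_{t\le T}\ip{M_t^X}{X_t-X^*}\le\frac{2r}{\eta_T}+C\sum_{t\le T}\eta_t\le C\sqrt T .
\]
The identity \eqref{eq:parts} holds for any sequence $(y_t)$. Applied to each entry of $X_t$, with $\|X_{t+1}-X_t\|\le C\eta_t$, it shows that replacing $M_t^X$ by $G_t^X$ changes $\sum_{t\le T}\ip{M_t^X}{X_t-X^*}$ by at most $C\sqrt T$. Lemma~\ref{lem:scalar} with the interval $\R$, together with (H3) and (H4), gives $\sum_{t\le T}\ip{G_t^B}{B_t-B^*}\le C\sqrt T$. By convexity, $R(T)$ is at most the sum of these two linearized terms.
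\end{proof}

\end{document}
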